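# Girth is the Limit of Structural Resilience for Discrete-Time Plants under Linear Time-Invariant Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural co-design places actuators, sensors and feedback links so that no fixed mode appears after any $k$ of them fail. This provides a stabilizing controller for each failure. We ask when the structure of a discrete-time plant can guarantee *one* linear time-invariant (LTI) decentralized controller for all these failures. We prove that some architecture gives this guarantee for almost all parameter values if and only if every cycle of the state digraph is longer than $k$. In that case a static gain suffices. Otherwise, every architecture has an open set of realizations, obtained by scaling up the dynamics matrix, for which controllers of every order fail. In particular, a single self-loop rules out such a guarantee against even one failure, whatever the redundancy. When the guarantee is required for all dynamics matrices with the given pattern, we also characterize the admissible locations of dedicated actuators and sensors. The minimum number of each equals the size of a smallest set of states that meets every cycle $k+1$ times.

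## I. Introduction

The actuators, sensors and communication links of a networked control system can be disabled by faults or by an attacker. A decentralized controller is usually not told which components were lost, so the same control law has to work before and after the loss.

Pequito, Khorrami, Krishnamurthy and Pappas [1] proposed to design for such events using only the zero pattern of the plant. They introduced resilient fixed modes and characterized their generic absence by a graph condition. For state digraphs spanned by disjoint cycles, they showed that $k+1$ copies of a minimal architecture are optimal against $k$ failures. They then searched numerically for one gain that stabilizes a given realization under all the failures, and left general methods for finding such gains to future work. Two requirements are involved in this program:

- for every failure there is a stabilizing controller; and
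- there is a controller that stabilizes under every failure.

Fixed modes decide the first requirement [2]. This paper determines when the structure of the plant can guarantee the second.

Later structural work has addressed requirements of the first kind. It includes the verification and design of resilient feedback patterns [3], strong structural co-design [4] and robust actuator placement [5]; see [6] for a survey. The second requirement has been studied for numerically specified plants as reliable stabilization [7]–[9], and several of the answers are positive. Every strongly stabilizable plant admits two controllers that stabilize it both separately and together [8]. Stoustrup and Blondel [10] showed that a centralized compensator tolerating any one sensor failure exists whenever the plant is stabilizable and detectable from each output, although its order may have to be arbitrarily high. Generic simultaneous stabilization was studied in [11] for independently chosen plants, whereas the plants that result from failures share their parameters. Obstructions to LTI stabilization of particular families appear in [12], which uses value distribution theory, and in [13]. To the best of our knowledge, no earlier result gives the exact number of failures that a plant structure can tolerate when both the redundancy and the controller order are unrestricted.

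The main contributions are fourfold:

(*i*) We show that one cycle with at most $k$ segments between the points where signals leave and enter it excludes a structural guarantee against $k$ failures, for decentralized LTI controllers of every order.

(*ii*) We deduce that the largest number of failures that can be tolerated for almost all realizations is the girth of the state digraph minus one.

(*iii*) We characterize the placements of dedicated actuators and sensors that work for all dynamics matrices with a given pattern, and find their minimum size.

(*iv*) We show that a self-loop excludes a guarantee against two failures even if each link has its own controller, which is removed when the link fails.

The impossibility proofs use the Bloch–Cartan theory of zero-free holomorphic functions [14]–[16] to eliminate the controller order. The new step concerns the algebraic problem that remains. We show that insensitivity of the closed-loop determinant to $k$ link failures forces insensitivity, to order $k$, to the parameters of the plant. A short cycle makes this impossible.

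Section II states the problems and Section III collects the tools. Section IV contains the results and Section V illustrates them. Section VI concludes, and the proofs are in the Appendix.

## II. Problem Formulation

Consider the plant
$$x[t+1]=Ax[t]+Bu[t],\qquad y[t]=Cx[t],\tag{1}$$
with $n$ states, $p$ scalar actuators and $m$ scalar sensors. Binary matrices $\bar A,\bar B,\bar C$ mark the entries that are free real parameters, and all other entries are zero. We write $[\bar A]$ for the linear space of matrices with pattern $\bar A$. A *realization* $\theta=(A,B,C)$ is identified with the vector of its free entries.

An *architecture* is a triple $(\bar B,\bar C,\mathcal K)$, where $\mathcal K$ is a set of links $(j,i)$ from sensor $j$ to actuator $i$. Let $\mathcal K_i$ be the set of links into actuator $i$. The architecture is *dedicated* if each column of $\bar B$ and each row of $\bar C$ has exactly one free entry. Nonzero values of these entries can be absorbed into the controller, so we set them to one when only $A$ is specified. Several devices may be placed at the same state.

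Each actuator runs a local LTI controller
$$\xi_i[t+1]=E_i\xi_i[t]+\sum_{(j,i)\in\mathcal K_i}G_{ij}y_j[t],\qquad u_i[t]=H_i\xi_i[t]+\sum_{(j,i)\in\mathcal K_i}K_{ij}y_j[t].\tag{2}$$
Its order is arbitrary, and $E_i$ need not be stable. Order zero gives the static gains of [1].

Failures are permanent. A link failure deletes the terms of that link in (2), and a sensor failure deletes the terms of all its links. A failure of actuator $i$ sets $u_i=0$ and removes $\xi_i$ from the closed loop. Throughout, $k\ge1$.

*Definition 1:* The controller (2) is *$k$-resilient* for a realization if the closed-loop matrix is Schur under every set of at most $k$ actuator, sensor and link failures. ◇

*Remark 1:* The controller may depend arbitrarily on the realization, but not on the failure. Requiring the state $\xi_i$ of a failed actuator to remain stable would give a more demanding definition. Theorems 1–3 hold for that definition too, since the controllers we construct for them are stable. ◇

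We address three problems.

$\mathcal P_1$: For which $\bar A$ is there an architecture on which almost every realization has a $k$-resilient controller? ∘

$\mathcal P_2$: Where can dedicated actuators and sensors be placed, and how many are needed, if every $A\in[\bar A]$ is to have a $k$-resilient controller? ∘

$\mathcal P_3$: Can the limitation found in $\mathcal P_1$ be removed by giving each link its own controller? ∘

## III. Preliminaries and terminology

The *state digraph* $\mathcal D(\bar A)$ has an edge $x_j\to x_l$ when $\bar A_{lj}=1$. The *system digraph* also has the edges $u_i\to x_l$ with $\bar B_{li}=1$ and $x_l\to y_j$ with $\bar C_{jl}=1$. Cycles are directed and simple, and a self-loop is a cycle of length one. The *girth* $g(\bar A)$ is the least length of a cycle of $\mathcal D(\bar A)$, or $\infty$ if there is none.

*Definition 2:* Let $\mathcal S,\mathcal S'$ be sets of states. A *segment from $\mathcal S$ to $\mathcal S'$* of a closed walk is a stretch of one or more cyclically consecutive edges that starts in $\mathcal S$, ends in $\mathcal S'$, and has no interior vertex in $\mathcal S\cup\mathcal S'$.

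A vertex of a cycle $\gamma$ of $\mathcal D(\bar A)$ is an *exit* (respectively, an *entry*) if it is the tail (respectively, the head) of an edge of the system digraph that is not in $\gamma$. We denote by $\beta(\gamma)$ the number of segments of $\gamma$ from its exits to its entries. ◇

Segments do not share edges, so $\beta(\gamma)$ is at most the length of $\gamma$.

Let $B_i$ be the $i$th column of $B$ and $C_j$ the $j$th row of $C$. With one variable $\kappa_e$ per link, define
$$P(\theta,\kappa)=\det\Big(I-A-\sum_{e=(j,i)\in\mathcal K}\kappa_eB_iC_j\Big).$$
For $F\subseteq\mathcal K$, let $\kappa^F$ be $\kappa$ with the entries in $F$ set to zero. For each $i$, the polynomial $P$ is jointly affine in $(\kappa_e)_{e\in\mathcal K_i}$, because these variables enter through a rank-one term with the fixed column $B_i$.

Let $\mathcal G$ be the multigraph obtained from $\mathcal D(\bar A)$, weighted by $A$, by adding an edge $x_h\to x_l$ of weight $B_{li}\kappa_eC_{jh}$ for every link $e=(j,i)$ and all free entries $B_{li},C_{jh}$. The usual expansion of the determinant [17] gives
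$$P=\sum_{\mathcal C}(-1)^{|\mathcal C|}\operatorname{wt}(\mathcal C).\tag{3}$$
Here $\mathcal C$ ranges over the families of vertex-disjoint cycles of $\mathcal G$, including the empty family, and $\operatorname{wt}$ is the product of the edge weights.

For the controller (2) and $e=(j,i)$, put
$$\kappa_e(\zeta)=\zeta K_{ij}+\zeta^2H_i(I-\zeta E_i)^{-1}G_{ij},\qquad d_i(\zeta)=\det(I-\zeta E_i).$$
Let $F$ be the set of links that have failed or are attached to a failed device. Taking a Schur complement shows that the closed-loop matrix satisfies
$$\det(I-\zeta A_{\rm cl})=P\big((\zeta A,B,C),\kappa(\zeta)^F\big)\prod_{i\text{ not failed}}d_i(\zeta).\tag{4}$$
This polynomial equals one at the origin. It has no zero in $|\zeta|\le1$ exactly when $A_{\rm cl}$ is Schur.

We write $\|f\|_r=\max_{|w|\le r}|f(w)|$, and use this notation only for functions holomorphic on that closed disc. Let $\mathbb F$ be an algebraic closure of the field $\mathbb R(\theta)$ of rational functions of the parameters. A formal Laurent series in $\mathbb F((\varepsilon))$ is $O(\varepsilon^h)$ if it has no term of degree below $h$. We use three classical facts.

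*Fact 1 (Borel; see [18, Ch. 1]):* Suppose $\sum_jc_je^{\chi_j}\equiv0$, where the $c_j$ are polynomials, the $\chi_j$ are entire, and $\chi_j-\chi_l$ is nonconstant for $j\neq l$. Then every $c_j$ is zero. ◇

*Fact 2 (Cartan's minimum modulus estimate):* There is an absolute constant $c_0$ with the following property. If $\|f\|_{20}\le1$ and $\|f\|_1\ge\sigma$, where $0<\sigma\le1/2$, then $|f|\ge\sigma^{c_0}$ on some circle $|w|=s$ with $1\le s\le2$. This is [19, Ch. I, Thm. 11], applied to the disc of radius 3 about a point of the closed unit disc where $|f|\ge\sigma$. ◇

*Fact 3 (curve selection; see [20, §20.6]):* Let $U$ be a polynomial map between affine spaces over $\mathbb F$, and let $a$ lie in the Zariski closure of its image. Then there is a vector $z(\varepsilon)$ over $\mathbb F((\varepsilon))$ with $U(z(\varepsilon))=a+O(\varepsilon)$. ◇

## IV. Structural resilience with a single controller

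We first give a graph condition under which an architecture fails (Theorem 1), and use it to solve $\mathcal P_1$ (Theorem 2). Section IV-A solves $\mathcal P_2$, and Section IV-B addresses $\mathcal P_3$.

*Theorem 1:* Fix $\bar A$ and an architecture, and suppose that some cycle $\gamma$ of $\mathcal D(\bar A)$ has $\beta(\gamma)\le k$. Then there is a nonzero real polynomial $q(\theta)$ with the following property. For every compact set $\Omega$ of realizations on which $q$ has no zero, there is $\alpha_0$ such that $(\alpha A,B,C)$ has no $k$-resilient controller (2), of any order, whenever $(A,B,C)\in\Omega$ and $\alpha\ge\alpha_0$. ◇

Thus the realizations without a $k$-resilient controller contain a nonempty open set. Moreover, if $\theta$ is drawn from any probability density, the probability that $(\alpha A,B,C)$ has such a controller tends to zero as $\alpha\to\infty$.

The proof rests on three lemmas. The first turns the cycle into a differential equation for $P$.

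*Lemma 1:* For every cycle $\gamma$ of $\mathcal D(\bar A)$, there are a nonzero monomial $\mu(\theta)$ and polynomials $b_\iota(\theta)$ such that
$$\mu P+\sum_{1\le|\iota|\le\max\{1,\beta(\gamma)\}}b_\iota\,\partial_\theta^\iota P=0,$$
where $\iota$ ranges over multi-indices. ◇

The second is a version of Fact 1 on large discs.

*Lemma 2:* Let $\alpha_\nu\to\infty$. For $j=1,\dots,N$, let $c_j^\nu$ be polynomials of bounded degree that converge to $c_j$. Let $V_j^\nu$ be holomorphic and zero-free in $|w|<\alpha_\nu$, with $V_j^\nu(0)=1$. If $\sum_jc_j^\nu V_j^\nu\equiv0$ for all $\nu$, then $\sum_jc_j\equiv0$. ◇

The third replaces controllers of unbounded order by one algebraic problem.

*Lemma 3:* Let $U_1,\dots,U_M$ be real polynomials in $\theta$ and further variables $z$. Suppose that no vector $z(\varepsilon)$ over $\mathbb F((\varepsilon))$ satisfies
$$U_l(\theta,z(\varepsilon))=1+O(\varepsilon),\qquad l=1,\dots,M.\tag{5}$$
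Then there is a nonzero real polynomial $q(\theta)$ such that every compact $\Omega\subset\{q\ne0\}$ admits an $\alpha_0$ with the following property. For $(A,B,C)\in\Omega$ and $\alpha\ge\alpha_0$, no vector $z(\zeta)$ of rational functions makes all the functions $U_l((\zeta\alpha A,B,C),z(\zeta))$ holomorphic and zero-free in $|\zeta|<1$ and equal to one at the origin. ◇

The bound of Theorem 1 is attained, which answers $\mathcal P_1$.

*Theorem 2:* For every $\bar A$ and $k\ge1$, the following are equivalent:

(a) $g(\bar A)>k$;

(b) there is a dedicated architecture on which every $A\in[\bar A]$ has a static gain that makes the closed loop nilpotent under every set of at most $k$ failures;

(c) there is an architecture on which almost every realization has a $k$-resilient controller;

(d) there is an architecture on which a dense set of realizations have a $k$-resilient controller. ◇

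When $g(\bar A)\le k$, each individual plant can still be protected. However, the redundancy it needs is not bounded in terms of its structure.

*Corollary 1:* Let $L_k(A)$ be the least number of links in a dedicated architecture on which $A\in[\bar A]$ has a $k$-resilient controller. Let $|\bar A|$ be the number of edges of $\mathcal D(\bar A)$. Then
$$L_k(A)\le\big(1+k\max_{l,j}|A_{lj}|\big)\,|\bar A|.$$
If $g(\bar A)>k$, then $L_k(A)\le|\bar A|$. If $g(\bar A)\le k$, then $L_k(\alpha A)\to\infty$ as $\alpha\to\infty$ for almost every $A\in[\bar A]$. ◇

*Remark 2:* Time invariance is essential. Following the time-sharing idea of [21], take $k+1$ disjoint copies of the full state feedback $u=-Ax$ and let them act in turn, one per step. After $k$ failures one copy is intact, and it sends the state to zero at its turn. ◇

### A. Placement of actuators and sensors

In $\mathcal P_2$ the guarantee covers all of $[\bar A]$, including the matrices in which some free entries vanish. Let $\tau_{k+1}(\bar A)$ be the least size of a set of states that contains at least $k+1$ vertices of every cycle. Such a set exists exactly when $g(\bar A)>k$.

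*Theorem 3:* For sets of states $\mathcal S_s$ and $\mathcal S_a$, the following are equivalent:

(a) there is a dedicated architecture, with $\mathcal S_s$ as its set of sensed states and $\mathcal S_a$ as its set of actuated states, on which every $A\in[\bar A]$ has a $k$-resilient controller;

(b) every cycle of $\mathcal D(\bar A)$ has at least $k+1$ segments from $\mathcal S_s$ to $\mathcal S_a$;

(c) with one sensor at each state of $\mathcal S_s$, one actuator at each state of $\mathcal S_a$, and all links between them, every $A\in[\bar A]$ has a finite impulse response controller that makes the closed loop nilpotent under every set of at most $k$ failures.

If $g(\bar A)>k$, the minimum number of actuators and the minimum number of sensors in $\mathcal P_2$ both equal $\tau_{k+1}(\bar A)$, and one architecture attains both. ◇

Hence, when links can be chosen freely, a second device at the same state never helps in $\mathcal P_2$. Sensors and actuators have to alternate along every cycle. Ordinary feedback vertex sets, which meet each cycle at least once, play a related role in the control of nonlinear networks without failures [22].

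### B. One controller per link

In the *multi-controller configuration*, modeled on [7], [8], each link $e$ has its own scalar LTI controller, possibly unstable. Each actuator adds the signals of its links. A link's controller is removed from the closed loop when the link, its sensor or its actuator fails. Formula (4) then holds with one factor $d_e$ for each surviving link.

*Theorem 4:* In the multi-controller configuration, suppose that $\mathcal D(\bar A)$ has a self-loop and $k\ge2$. Then the conclusion of Theorem 1 holds for every architecture. The restriction $k\ge2$ cannot be dropped: every scalar plant has a 1-resilient controller on two dedicated links with separate sensors and actuators. ◇

## V. Illustrative examples

Let $\mathcal D(\bar A)$ be the ring $x_1\to x_2\to\dots\to x_n\to x_1$, with $n\ge2k+2$. It is strongly connected and spanned by a cycle. By [1], any $k+1$ disjoint sensor-link-actuator loops form a minimum architecture without structurally resilient fixed modes. Consider two such architectures.

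In the first, sensor $l$ measures $x_l$ and is linked to an actuator at $x_{l+1}$, for $l=1,\dots,k+1$. The gain $-A_{l+1,l}$ cancels one edge of the ring. After $k$ failures some edge is still cancelled, so the closed loop is nilpotent for every $A$.

In the second, the sensors are the same but the actuators are at $x_{k+2},\dots,x_{2k+2}$. The only segment is the edge $x_{k+1}\to x_{k+2}$, so Theorem 1 applies with a single failure. Up to diagonal similarity, a ring with nonzero weights is determined by their product. Hence no controller (2) tolerates even one failure once this product is large enough in absolute value. The two designs have the same cost, and the fixed-mode criterion accepts both.

Next, consider the 5-bus power system of [1]. All its states have self-loops, so $g(\bar A)=1$. In [1], a 1-resilient gain is reported for a realization of spectral radius $1.0072$. By Theorem 2, this success depends on the numerical values. No architecture extends it to almost all realizations of that pattern, even with dynamic controllers (2).

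## VI. Conclusions and further research

For discrete-time plants under the decentralized LTI control (2), the number of actuator, sensor and link failures that can be tolerated structurally is exactly $g(\bar A)-1$. Within this limit, the placements of dedicated devices that work for all $A\in[\bar A]$ are described by a condition on each cycle. Beyond it, a design must use the magnitudes of the parameters or a different class of controllers.

Three questions remain open. First, our proof gives no explicit value of $\alpha_0$, so it does not exclude resilient controllers for any particular mildly unstable plant. Second, Theorem 3 minimizes the numbers of actuators and sensors, but not the number of links. Third, its lower bound uses matrices with vanishing free entries, and we do not know whether fewer devices can suffice for almost all realizations.

## APPENDIX

**Proof of Lemma 1:** Put $r=\max\{1,\beta(\gamma)\}$. We first cut $\gamma$ at vertices $v_1,\dots,v_r$ into pieces $\pi_l$ from $v_l$ to $v_{l+1}$, with indices modulo $r$. We choose an edge $a_l$ in each piece so that

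($*$) the interior vertices of $\pi_l$ before $a_l$ are not entries, and those after $a_l$ are not exits.

Every stretch of positive length from an exit to an entry contains a segment, namely a shortest such stretch inside it. So if $\beta(\gamma)=0$, then $\gamma$ has no entry or no exit. Take any $v_1$, and let $a_1$ be the last or the first edge, respectively.

If $\beta(\gamma)\ge1$, let $v_l$ be the first exit at or after the end of the $l$th segment, and let $a_l$ be the first edge of the next segment. An entry strictly after $v_l$ and before $a_l$ would create an additional segment. A vertex after $a_l$ and strictly before $v_{l+1}$ is not an exit, by the definitions of a segment and of $v_{l+1}$. This proves ($*$).

In $\mathcal G$, a vertex of $\gamma$ that is not an entry has exactly one incoming edge, and one that is not an exit has exactly one outgoing edge. By ($*$), a cycle of $\mathcal G$ that meets $\gamma$ contains some $v_l$. Likewise, a cycle that contains $a_l$ contains all of $\pi_l$.

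Let $P_0$ be the part of (3) given by the families disjoint from $\gamma$. For a state $v$, let $D_v=\sum\theta_h\,\partial/\partial\theta_h$, where the sum runs over the free entries in row $v$ of $A$ and of $B$. The operator $D_v$ fixes the weight of a family that covers $v$ and annihilates the other weights. Therefore
$$\prod_{l=1}^r(1-D_{v_l})P=P_0.$$
The families that contain every $a_l$ are those that have $\gamma$ as one of their cycles. Identifying $a_l$ with its entry of $A$, we get
$$\partial_{a_1}\cdots\partial_{a_r}P=-\mu P_0,$$
where $\mu$ is the product of the remaining weights on $\gamma$. Hence the operator $\mu\prod_l(1-D_{v_l})+\partial_{a_1}\cdots\partial_{a_r}$ annihilates $P$, and it has the required form. ■

The proof of Lemma 2 needs two estimates. They follow the Wronskian method of Bloch and Cartan [14], [15]. A bound of the type of Lemma 4 is Proposition 2.2 in the recent work of Eremenko, Xu and Zhang on the modified Cartan conjecture [16]. We claim no novelty for this analytic part, and include proofs of the forms we need. The Wronskian is denoted by $W$.

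*Lemma 4:* For every $N$ there are $\rho_N\ge2$ and $c_N\ge1$ with the following property. Let $0<\sigma\le1/2$ and $\|f_j\|_{\rho_N}\le1$ for $j=1,\dots,N$. If $\|\sum_j\lambda_jf_j\|_1\ge\sigma$ whenever $\max_j|\lambda_j|=1$, then
$$\|W(f_1,\dots,f_N)\|_{\rho_N/2}\ge\sigma^{c_N}.\qquad\diamond$$

**Proof of Lemma 4:** For $N=1$, take $\rho_1=2$ and $c_1=1$.

For $N=2$, take $\rho_2=20$. By Fact 2, $|f_1|\ge\sigma^{c_0}$ on a circle of radius between 1 and 2. Integrating $(f_2/f_1)'=W(f_1,f_2)/f_1^2$ along it gives a constant $\lambda$ such that
$$|f_2-\lambda f_1|\le4\pi\sigma^{-2c_0}\|W(f_1,f_2)\|_{10}$$
on the circle, and hence inside it. Since $\|f_2-\lambda f_1\|_1\ge\sigma$, we can take $c_2=2c_0+5$.

For $N\ge3$, take $\rho_N=20\rho_{N-1}$ and put $h_j=W(f_1,f_j)$ for $j\ge2$. Cauchy's estimate gives $\|h_j\|_{10\rho_{N-1}}\le1$. If $\max_{j\ge2}|\lambda_j|=1$, the case $N=2$ applied to $f_1$ and $N^{-1}\sum_{j\ge2}\lambda_jf_j$ gives
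$$\Big\|\sum_{j\ge2}\lambda_jh_j\Big\|_{10}\ge(\sigma/N)^{c_2}.$$
Apply the induction hypothesis to the functions $h_j(10w)$, and use the identity $W(h_2,\dots,h_N)=f_1^{N-2}W(f_1,\dots,f_N)$. This yields
$$\|W(f_1,\dots,f_N)\|_{5\rho_{N-1}}\ge10^{-N^2}(\sigma/N)^{c_2c_{N-1}}.$$
As $\sigma\le1/2$, the right side is at least a fixed power of $\sigma$. ■

*Lemma 5:* For every $N$ there is $R_N\ge1$ with the following property. Consider a sequence, indexed by $\nu$, of identities
$$\varphi_1+\sum_{j=2}^N\varphi_je^{\psi_j}=0$$
in which $\varphi_j,\psi_j$ are holomorphic on $|w|\le R_N$. Suppose that the norms $\|\varphi_j\|_{R_N}$ are bounded, and that $\psi_j(0)=0$ and $\|\psi_j\|_1\to\infty$ for every $j\ge2$. Then $\|\varphi_1\|_1\to0$. ◇

**Proof of Lemma 5:** We use induction on $N$. The case $N=1$ is trivial, with $R_1=1$. For $N\ge2$, put
$$c=c_{N-1},\qquad r=\rho_{N-1}R_{N-1},\qquad R=43cr,\qquad R_N=4R.$$
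It suffices to prove convergence along a subsequence, since the argument then applies within every subsequence. Normalize so that $\|\varphi_j\|_{R_N}\le1$. Put $\psi_1=0$, $f_j=\varphi_je^{\psi_j}$, and
$$M(s)=\max_j\|\psi_j\|_s,\qquad T(s)=\max_j\frac1{2\pi}\int_0^{2\pi}|\operatorname{Re}\psi_j(se^{\mathrm i\vartheta})|\,d\vartheta.$$
The function $T$ is continuous and nondecreasing. The Schwarz integral formula gives
$$M(s)\le\frac{s'+s}{s'-s}\,T(s')\qquad(s<s').\tag{6}$$
In particular, $T(2R)\ge M(R)/3\to\infty$. Define
$$\Delta_j=W\big((f_l)_{l\ne j}\big)\exp\Big(-\sum_{l\ne j}\psi_l\Big).$$
Since $\sum_jf_j=0$, these Wronskians agree up to sign, so $\Delta_j=\pm\Delta_1e^{\psi_j}$.

*Step 1: $\|\Delta_1\|_R\le e^{-M(R)/21}$ for large $\nu$.* We may assume $\Delta_1\not\equiv0$. Choose $s\in[2R,3R)$ maximizing $(3R-s)T(s)$, and put $s'=(s+3R)/2$. Then $T(s')\le2T(s)$. Also $(3R-s)T(s)\ge RT(2R)\ge1$ for large $\nu$, so $1/(s'-s)\le2T(s)$.

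Each $\Delta_j$ is a fixed polynomial in the $\varphi_l$ and the derivatives of the $\varphi_l$ and $\psi_l$. Use (6) at the radius $(s+s')/2$, followed by Cauchy's estimates. This gives
$$\log\|\Delta_j\|_s\le Y:=c'\log T(s)\qquad\text{for all }j$$
and large $\nu$, where $c'$ depends only on $N$.

Put $b=\log^+(1/\|\Delta_1\|_R)$. The function $Y-\log|\Delta_1|$ is nonnegative and superharmonic on $|w|\le s$. It is at most $Y+b$ at some point of modulus at most $R\le s/2$, where the Poisson kernel is at least $1/3$. Its mean on $|w|=s$ is therefore at most $3(Y+b)$. Now
$$\operatorname{Re}\psi_j=\log|\Delta_j|-\log|\Delta_1|\le Y-\log|\Delta_1|,$$
and $\operatorname{Re}\psi_j$ has mean zero. Hence $T(s)\le6(Y+b)$. Since $Y=o(T(s))$, we obtain $b\ge T(s)/7\ge M(R)/21$ for large $\nu$.

*Step 2: removing one term.* By the Schwarz lemma, $M(R)\ge43cM(r)$. The functions $e^{-M(r)}f_j(R_{N-1}w)$, $j\ge2$, are bounded by one on $|w|\le\rho_{N-1}$. By Step 1, their Wronskian on that disc is at most
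$$R_{N-1}^{N^2}\,e^{-43cM(r)/21},$$
which is less than $e^{-2cM(r)}$ for large $\nu$. Lemma 4, with $\sigma=e^{-2M(r)}$, therefore gives constants with $\max_{j\ge2}|\lambda_j|=1$ such that
$$h=\sum_{j\ge2}\lambda_jf_j\quad\text{satisfies}\quad\|h\|_{R_{N-1}}<e^{-M(r)}\to0.$$
After passing to a subsequence, renumbering and rescaling, we may assume $\lambda_N=1$. Then
$$(\varphi_1+h)+\sum_{j=2}^{N-1}(1-\lambda_j)\varphi_je^{\psi_j}=0.$$
The induction hypothesis gives $\|\varphi_1+h\|_1\to0$, and so $\|\varphi_1\|_1\to0$. ■

**Proof of Lemma 2:** Write $V_j^\nu=e^{\psi_j^\nu}$ with $\psi_j^\nu(0)=0$. By Montel's theorem, we can pass to a subsequence and choose $r_0$ so that each difference $\psi_j^\nu-\psi_l^\nu$ either converges locally uniformly on $\mathbb C$ or satisfies $\|\psi_j^\nu-\psi_l^\nu\|_{r_0}\to\infty$. The first alternative defines an equivalence relation on the indices.

Choose a representative $l(J)$ of each class $J$, and put
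$$\varphi_J^\nu=\sum_{j\in J}c_j^\nu\exp\big(\psi_j^\nu-\psi_{l(J)}^\nu\big).$$
These functions converge locally uniformly to $\varphi_J=\sum_{j\in J}c_je^{\chi_j}$, where the $\chi_j$ are entire and vanish at zero. Moreover, $\sum_J\varphi_J^\nu\exp(\psi^\nu_{l(J)})=0$.

Fix a class $J$, divide this identity by $\exp(\psi^\nu_{l(J)})$, and replace $w$ by $r_0w$. Lemma 5 shows that $\varphi_J$ vanishes on a disc, hence identically. In $\varphi_J$, collect the terms with equal $\chi_j$. Distinct exponents have a nonconstant difference because they agree at zero. Fact 1 gives $\sum_{j\in J}c_j=0$, and summing over $J$ finishes the proof. ■

**Proof of Lemma 3:** Regard $z\mapsto U(\theta,z)$ as a polynomial map over $\mathbb F$. By Fact 3, the point $\mathbf 1=(1,\dots,1)$ is not in the Zariski closure of its image. Hence some polynomial vanishes on the image but not at $\mathbf 1$. Expand its coefficients in a basis of $\mathbb F$ over $\mathbb R(\theta)$, keep a component that does not vanish at $\mathbf 1$, and clear denominators. We obtain a real polynomial $\Phi(\theta,X)=\sum_\iota\Phi_\iota(\theta)X^\iota$ with
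$$\Phi(\theta,U(\theta,z))\equiv0,\qquad q(\theta):=\Phi(\theta,\mathbf 1)\not\equiv0.$$

Suppose the conclusion fails for a compact $\Omega\subset\{q\ne0\}$. Then rational vectors $z_\nu$ with the stated properties exist for some $\alpha_\nu\to\infty$ and some $(A_\nu,B_\nu,C_\nu)\to(A,B,C)\in\Omega$. The functions
$$U_l^\nu(w)=U_l\big((wA_\nu,B_\nu,C_\nu),z_\nu(w/\alpha_\nu)\big)$$
are holomorphic and zero-free in $|w|<\alpha_\nu$ and equal one at zero. The same is true of the monomials $(U^\nu)^\iota$, and
$$\sum_\iota\Phi_\iota(wA_\nu,B_\nu,C_\nu)\,U^\nu(w)^\iota\equiv0.$$
Lemma 2 gives $q(wA,B,C)=0$ for all $w$. At $w=1$ this contradicts $(A,B,C)\in\Omega$. ■

**Proof of Theorem 1:** Take $z=(\kappa,d_1,\dots,d_p)$ and the polynomials
$$U_F=P(\theta,\kappa^F)\prod_{i}d_i\quad(F\subseteq\mathcal K,\ |F|\le k),\qquad \tilde U_i=P(\theta,\kappa^{\mathcal K_i})\prod_{l\ne i}d_l\quad(1\le i\le p).$$
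By (4), they describe the closed loop under at most $k$ link failures and under one actuator failure. A $k$-resilient controller for $(\alpha A,B,C)$ would thus provide a vector $z(\zeta)$ of the kind excluded by Lemma 3. It suffices to show that (5) has no solution. Suppose that $(\kappa(\varepsilon),d(\varepsilon))$ is one.

*Step 1: removing the controller denominators.* Since $P$ is jointly affine in the links of actuator $i$,
$$d_i\tilde U_i=U_\emptyset+\sum_{e\in\mathcal K_i}\big(U_{\{e\}}-U_\emptyset\big).$$
Hence $d_i=1+O(\varepsilon)$ for every $i$. For a polynomial $Q(\theta,\kappa)$, write $Q[F]=Q(\theta,\kappa(\varepsilon)^F)$. We conclude that
$$P[F]=1+O(\varepsilon)\qquad\text{for all }|F|\le k.\tag{7}$$

*Step 2: exchanging failures for derivatives.* Let $\delta$ be a linear combination of the $\partial/\partial\theta_h$ with coefficients in $\mathbb R[\theta]$. It extends to a derivation of the algebraic extension $\mathbb F$ of $\mathbb R(\theta)$, and then coefficientwise to $\mathbb F((\varepsilon))$. The extension never lowers the order of a series. In particular,
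$$\lambda_e:=\delta\kappa_e(\varepsilon)/\kappa_e(\varepsilon)=O(1),$$
even when $\kappa_e(\varepsilon)$ has a pole. We put $\lambda_e=0$ if $\kappa_e(\varepsilon)=0$.

Let $Q$ be affine in each $\kappa_e$, and let $\delta Q$ denote its derivative with $\kappa$ held fixed. For $e\notin F$ we have $(\kappa_e\,\partial Q/\partial\kappa_e)[F]=Q[F]-Q[F\cup\{e\}]$. The chain rule therefore gives
$$(\delta Q)[F]=\delta\big(Q[F]\big)-\sum_{e\notin F}\lambda_e\big(Q[F]-Q[F\cup\{e\}]\big).\tag{8}$$
Suppose that $Q[F]=a+O(\varepsilon)$ for all $|F|\le l$, with $a$ a real constant. Then (8) shows that $(\delta Q)[F]=O(\varepsilon)$ for all $|F|\le l-1$. Starting from (7) and iterating, we find
$$(\partial_\theta^\iota P)[\emptyset]=O(\varepsilon)\qquad\text{for }1\le|\iota|\le k.$$

*Step 3: using the cycle.* Evaluate the identity of Lemma 1 at $\kappa(\varepsilon)$. Since $\max\{1,\beta(\gamma)\}\le k$, it becomes $\mu+O(\varepsilon)=0$. This is impossible, because $\mu$ is a nonzero element of $\mathbb F$. ■

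**Proof of Theorem 2:** Assume (a). Place one sensor and one actuator at every state, and use one link for each edge $x_j\to x_l$, with gain $-A_{lj}$. After failures, the closed-loop matrix retains only the entries of $A$ whose link, sensor or actuator has failed. Each failure thus restores one entry, one column or one row, and so at most one edge of any cycle. Every cycle has more than $k$ edges, so the closed-loop digraph is acyclic and its matrix is nilpotent. This proves (b).

Statement (b) implies (c), because the free entries of $B$ and $C$ are almost always nonzero. Clearly (c) implies (d). Finally, suppose $g(\bar A)\le k$. A shortest cycle then has $\beta(\gamma)\le k$ on every architecture, and Theorem 1 gives a nonempty open set of realizations without a $k$-resilient controller. Thus (d) implies (a). ■

**Proof of Corollary 1:** Let $a=\max_{l,j}|A_{lj}|$ and $N=\lfloor ka\rfloor+1$. For each edge $x_j\to x_l$, use $N$ links of gain $-A_{lj}/N$, each with its own sensor and actuator. Under at most $k$ failures, the absolute row sums of the closed-loop matrix are at most $ka/N<1$. This proves the first bound. The second follows from the construction in Theorem 2.

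Now let $g(\bar A)\le k$. Devices without links can be deleted, so for each $L$ only finitely many dedicated architectures with at most $L$ links need to be considered. Take the polynomial $q$ of Theorem 1 for each of these countably many architectures. For almost every $A$, none of the polynomials $q(A,\cdot,\cdot)$ is identically zero.

Fix such an $A$. For each architecture, choose $B,C$ with nonzero free entries and $q(A,B,C)\ne0$. By Theorem 1, that architecture fails for $\alpha A$ when $\alpha$ is large. Hence, for every $L$, we have $L_k(\alpha A)>L$ for all large $\alpha$. ■

**Proof of Theorem 3:** Clearly (c) implies (a).

Suppose that (b) fails for a cycle $\gamma$, and take any dedicated architecture with the given sensed and actuated states. Let $\bar A_\gamma$ be the pattern whose only edges are those of $\gamma$. For this pattern, the exits of $\gamma$ are its sensed states and the entries are its actuated states. So $\beta(\gamma)\le k$. Theorem 1 gives an open set of realizations without a $k$-resilient controller, and one of them has nonzero free entries in $B$ and $C$. As $[\bar A_\gamma]\subseteq[\bar A]$, statement (a) fails.

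Now assume (b). We first show, by induction on the length, that every closed walk has at least $k+1$ segments from $\mathcal S_s$ to $\mathcal S_a$. A closed walk that is not a cycle splits at a repeated vertex into two shorter closed walks. In each of them, at most one segment has the splitting point in its interior, and the others are segments of the original walk. That walk therefore has at least $2k\ge k+1$ segments.

Let $\mathcal S=\mathcal S_s\cup\mathcal S_a$, and let $\mathcal N$ be its complement. Since $\mathcal S$ meets every cycle, $A_{\mathcal{NN}}$ is nilpotent. Hence
$$\hat A(\zeta)=A_{\mathcal{SS}}+\zeta A_{\mathcal{SN}}(I-\zeta A_{\mathcal{NN}})^{-1}A_{\mathcal{NS}}$$
is a polynomial matrix. Its entry $\hat A_{ij}$ vanishes unless there is a walk from $x_j$ to $x_i$ with all interior vertices in $\mathcal N$.

Give the link from $x_j\in\mathcal S_s$ to $x_i\in\mathcal S_a$ the filter $-\hat A_{ij}(\zeta)$, with $\zeta$ acting as the unit delay. Realize the local controllers with nilpotent $E_i$, so that $d_i=1$. By (4) and a Schur complement,
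$$\det(I-\zeta A_{\rm cl})=\det\big(I-\zeta\hat A^F(\zeta)\big),$$
where $\hat A^F$ is $\hat A$ with the entries of all surviving links set to zero.

Suppose the digraph of $\hat A^F$ has a cycle. It lifts to a closed walk of $\mathcal D(\bar A)$, whose segments correspond to the edges of the cycle from $\mathcal S_s$ to $\mathcal S_a$. Each such edge is a lost link, and each failure accounts for at most one edge of the cycle. The walk thus has at most $k$ segments, a contradiction. So the digraph is acyclic, the determinant is identically one, and $A_{\rm cl}$ is nilpotent. This proves (c).

Distinct segments of a cycle have distinct initial vertices and distinct final vertices. Thus (b) forces $|\mathcal S_s|,|\mathcal S_a|\ge\tau_{k+1}(\bar A)$. Conversely, if $\mathcal S_s=\mathcal S_a=\mathcal S$, the number of segments of a cycle equals the number of its vertices in $\mathcal S$. A minimizing set $\mathcal S$ therefore attains both bounds. ■

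**Proof of Theorem 4:** Apply Lemma 3 to the polynomials
$$U_F=P(\theta,\kappa^F)\prod_{e\notin F}d_e,\qquad|F|\le2.$$
Suppose that (5) has a solution. Then every $d_e$ is nonzero, and so is every $P[F]$ with $|F|\le2$.

Let $v$ have a self-loop, and put $\delta=D_v-\partial/\partial A_{vv}$. The proof of Lemma 1 gives $\delta P=P$. For $|F|\le1$ and $e\notin F$, the equations (5) give
$$\frac{P[F\cup\{e\}]}{P[F]}=d_e(1+O(\varepsilon)),\qquad\frac{\delta(P[F])}{P[F]}=-\sum_{e'\notin F}\frac{\delta d_{e'}}{d_{e'}}+O(\varepsilon).$$
With $\lambda_e$ as in (8), put $\omega_e=\lambda_e(1-d_e)+\delta d_e/d_e$. Let $h\ge0$ be the least integer such that every $\omega_e$ is $O(\varepsilon^{-h})$. Since $\lambda_e$ and $\delta d_e/d_e$ are $O(1)$, we also have $\lambda_ed_e=O(\varepsilon^{-h})$. Dividing (8), with $Q=P$, by $P[F]$ now yields
$$1+\sum_{e\notin F}\omega_e=O(\varepsilon^{1-h}),\qquad|F|\le1.$$
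Subtracting the equation for $F=\{e\}$ from that for $F=\emptyset$ gives $\omega_e=O(\varepsilon^{1-h})$ for every $e$. By minimality, $h=0$. The equation for $F=\emptyset$ then reads $1=O(\varepsilon)$, a contradiction. This proves the first claim.

For the second, consider $x[t+1]=ax[t]+u_1[t]+u_2[t]$ with $y_1=y_2=x$. If $a=0$, use zero gains. Otherwise, choose an integer $N>|a|$ and define the polynomials
$$V=\Big(1+\frac{a\zeta}{N}\Big)^N,\qquad d=\frac{V-1}{a\zeta},\qquad b=\frac{(1-a\zeta)V-1}{a\zeta}.$$
Since $d(0)=1$ and $b(0)=0$, the choices $\kappa_1=-a\zeta$ and $\kappa_2=b/d$ define causal controllers. With minimal realizations, the polynomial $\det(I-\zeta A_{\rm cl})$ equals $1$ for link 1 alone, $(1-a\zeta)d-b=1$ for link 2 alone, and $d-b=V$ for both links. None of these vanishes in $|\zeta|\le1$. ■
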